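# How Many Bits Does a Loss Need? Ensemble Federated Learning with a Limited Uplink

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ensemble federated learning, a server sends a few of its $K$ pre-trained models to $N$ clients and learns from the losses they return. This paper asks how precisely those losses must be reported. Let the models have total cost $C$, let the downlink budget $B$ fit two copies of the largest model, and let each client send $b$ bits per round. For the squared loss, the minimax regret per client over $T\ge K^2$ rounds is shown to be

$$\Theta\Big(\ln K+\frac CB+\frac{K}{N\kappa}\Big).$$

Here $\kappa=b/\ln T$ if each loss is encoded by itself, and $\kappa=\ln(1+2^b/\ln T)$ if a client encodes its losses jointly. If the joint reports need only meet the budget on average, then $\kappa=b$. Bounded regret therefore takes on the order of $\ln T$, $\ln\ln T$ and $1$ bits, respectively.

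## I. Introduction

Federated learning is limited by communication in both directions. One way to relieve the downlink is to learn an ensemble of pre-trained models and send only some of them in each round. FedBoost [1] does so under a budget that holds in expectation. The EFL-FG algorithm of Ghari and Shen [2] meets the budget in every round and has regret $O(T^{3/4})$ for convex losses. EFL-FG also accounts for the uplink: each reported loss occupies a bandwidth $b_\ell$, which determines how many clients can take part. Its analysis, however, treats the losses as exact real numbers, so it does not say how large $b_\ell$ has to be.

For convex losses, regret of order $\sqrt T$ is attainable under such budgets [3], [4], and this rate tolerates rounding noise of constant variance. The experiments in [2] use the squared loss, for which much more is possible. Saad and Blanchard [5] showed that averaging two experts per round gives regret independent of $T$ when losses are exact. Their argument balances estimation noise against the gain from averaging. That gain can be arbitrarily small in a given round, so rounding can no longer be ignored.

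The present paper determines the cost of rounding. An algorithm called **e**nsemble **f**ederated **l**earning with **q**uantized **l**osses (EFL-QL) is developed, and matching lower bounds are proved for all algorithms. The bounds are tight up to absolute constants in the number of models, their costs, the number of clients, both budgets and the horizon. They show that the distinction between hard and average budgets, which motivated [2] on the downlink, changes the order of the regret on the uplink.

## II. Problem Statement and Preliminaries

The server stores models $f_1,\dots,f_K$, where $K\ge2$. Their predictions lie in a convex set. Sending $f_k$ costs $c_k>0$, and $C:=\sum_kc_k$. In round $t\in[T]$, client $i\in[N]$ holds a sample $(x_{i,t},y_{i,t})$. The samples are arbitrary but fixed in advance.

In each round the server broadcasts a set $S_t\subseteq[K]$ with $\sum_{k\in S_t}c_k\le B$, together with a probability vector $w_t$ supported on $S_t$. The clients predict with $\hat f_t=\sum_kw_{k,t}f_k$. Write

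$$\ell_{k,i,t}:=\mathcal L(f_k(x_{i,t}),y_{i,t}),\qquad \ell_{k,t}:=\frac1N\sum_i\ell_{k,i,t}.$$

The regret is that of [2] divided by $N$:

$$\mathcal R_T:=\mathbb E\sum_{t=1}^T\frac1N\sum_{i=1}^N\mathcal L(\hat f_t(x_{i,t}),y_{i,t})-\min_k\sum_{t=1}^T\ell_{k,t}.$$

The server learns only from the clients' reports. Using its random seed and the reports of earlier rounds, it gives each client an encoder, which is applied to the current sample only. Codes are prefix-free, and a silent client uses the code whose only word is empty. As in [2], the downlink is charged for models only. Two kinds of report are considered.

- A **separate** report has one word for each $k\in S_t$, and this word is a function of $\ell_{k,i,t}$.
- A **joint** report is any function of $y_{i,t}$ and $(f_k(x_{i,t}))_{k\in S_t}$.

The uplink budget is an integer $b\ge6$, imposed in one of two ways.

- It is **capped** if every report has at most $b$ bits.
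- It is **average** if, for every data sequence, the expected total length of all reports is at most $NbT$.

Define

$$\kappa:=\begin{cases}b/\ln T&\text{separate, capped or average},\\ \ln(1+2^b/\ln T)&\text{joint, capped},\\ b&\text{joint, average}.\end{cases}\tag{1}$$

Throughout, $T\ge2$, the constants in $O$, $\Omega$ and $\Theta$ are absolute, and $\mathbb E_t$ is expectation given the rounds before $t$. To *round* a real number means to replace it at random by its floor or ceiling so that the mean is preserved.

## III. Ensemble Federated Learning with Quantized Losses

This section first describes how models are selected and then how losses are encoded. The code supplies two parameters: the number $m\in[K]$ of models that can be probed in a round, and a variance factor $\rho\ge1$.

### A. Model Selection

The two budgets are merged into one size per model:

$$a_k:=\max\{2c_k/B,\,1/m\},\qquad A:=\sum_ka_k,\qquad \pi_k:=a_k/A.$$

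The server maintains a probability vector $p_t$ and sets

$$z_{k,t}:=\min\Big\{1,\frac{p_{k,t}+\pi_k}{2a_k}\Big\},\qquad \omega_{k,t}:=\frac{p_{k,t}}{z_{k,t}}.$$

A *probe set* is drawn by a variant of systematic sampling. Starting at $0$, place consecutive half-open intervals of lengths $z_{k,t}$ in nonincreasing order of $a_k$. Draw $U$ uniformly from $[0,1)$. With probability $1/2$, take the model whose interval contains $U$, if there is one. Otherwise, take the models whose intervals contain one of $U+1,U+2,\dots$.

The update uses the Bregman divergence $D_\psi$ of $\psi(p)=\sum_k\psi_k(p_k)$, where

$$\psi_k(u):=(1+2A)\,u\ln u-2A\,(u+\pi_k)\ln(u+\pi_k).$$

> **Algorithm 1: EFL-QL**
>
> **Input:** costs, budgets, a code, and a learning rate $\eta$. **Initialize:** $p_1=\pi$.
>
> For $t=1,\dots,T$:
>
> 1. Draw $I_t$ and $I_t'$ independently from $p_t$, and toss a fair coin.
> 2. On heads, send $\{I_t,I'_t\}$, use $\hat f_t=(f_{I_t}+f_{I'_t})/2$, and set $\mathcal M_t=\emptyset$.
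> 3. On tails, draw a probe set $\mathcal M_t$, send $\{I_t\}\cup\mathcal M_t$, and use $\hat f_t=f_{I_t}$.
> 4. Let $d_{k,i,t}:=\ell_{k,i,t}-\ell_{I_t,i,t}$. For $k\in\mathcal M_t$, use the code to obtain an estimate $\hat d_{k,t}$ of $\frac1N\sum_id_{k,i,t}$.
> 5. Set $\hat g_{k,t}=4\hat d_{k,t}/z_{k,t}$ for $k\in\mathcal M_t$, and $\hat g_{k,t}=0$ otherwise.
> 6. Let $p_{t+1}$ minimize $\eta\langle\hat g_t,p\rangle+D_\psi(p,p_t)$ over the simplex.

### B. Loss Encoding

Each code aims to make its noise proportional to the differences it encodes, although their scale is unknown. Let $J:=\lceil\frac12\log_2T\rceil$. For $d\in[-1,1]$ and each *level* $j\in\{0,\dots,J\}$, put

$$e_j(d):=\begin{cases}2^{-j}&\text{if } j=J\text{ or }|d|>2^{-j-1},\\0&\text{otherwise.}\end{cases}$$

Let $j(d)$ be the first level with $e_j(d)\neq0$. Then $|d|\le2^{-j(d)}$.

Codes 1 and 2 represent a difference $d=\ell-\ell'$ by random pieces $Z_0,\dots,Z_J$. The levels are divided into $G$ blocks. Each client has $s$ slots, and a slot carries one block of pieces for one model.

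**Code 1 (separate).** Let $h$ be the $5$-periodic piecewise linear function with values $0,0,1,-1,0$ at $0,1,2,3,4$. Put $\gamma_0:=\int_1^\infty h(u)u^{-2}du$. Let $\Xi_j=[2^j,2^{j+1})$ for $j<J$, let $\Xi_J=[2^J,\infty)$, and let $\lambda_j=\int_{\Xi_j}\xi^{-2}d\xi$.

For level $j$, the server draws $\xi\in\Xi_j$ with density $\xi^{-2}/\lambda_j$, and a fresh uniform $U\in[0,1)$. The client sends $\lfloor\xi\ell+U\rfloor$ and $\lfloor\xi\ell'+U\rfloor$ modulo $5$, using three bits for each. The server computes

$$Z_j=\frac{\lambda_j}{\gamma_0}\,h\big(\lfloor\xi\ell+U\rfloor-\lfloor\xi\ell'+U\rfloor\big).$$

Each block is a single level, so $G=J+1$ and $s=\lfloor b/6\rfloor$.

**Code 2 (joint, capped, $2^b<12(J+1)$).** The client rounds $2^{j(d)}d$ and multiplies the result by $2^{-j(d)}$. This is $Z_{j(d)}$, and all other pieces are zero. A block of $r$ levels thus takes at most $2r+1$ values. Use $r=2^{b-1}-1$, $G=\lceil(J+1)/r\rceil$ and $s=1$.

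For both codes, set

$$g=\min\{G,Ns\},\qquad m=\min\{K,\lfloor Ns/g\rfloor\},\qquad\rho=G/g.$$

The server chooses $g$ of the $G$ blocks uniformly at random. It places each pair of a probed model and a chosen block in its own slot, and then permutes the clients uniformly at random. The estimate $\hat d_{k,t}$ is $\rho$ times the sum of the pieces received for model $k$.

**Code 3 (joint, capped, $2^b\ge12(J+1)$).** Set $s=\lfloor\log_{12}(2^b/(J+1))\rfloor$, $m=\min\{K,Ns\}$ and $\rho=1$. Divide $\mathcal M_t$ into at most $N$ groups of size at most $s$, and assign them to distinct, uniformly random clients. A client with group $\Gamma$ and differences $d_k$ computes

$$W=\sum_{k\in\Gamma}\omega_{k,t},\qquad r=\Big(\frac1W\sum_{k\in\Gamma}\omega_{k,t}d_k^2\Big)^{1/2},\qquad \tau_k=\min\Big\{1,\,2^{-j(r)}\sqrt{\tfrac{W}{s\,\omega_{k,t}}}\Big\}.$$

It rounds $d_k/\tau_k$ to $q_k$ and sends $j(r)$ and $(q_k)_{k\in\Gamma}$. The server sets $\hat d_{k,t}=\tau_kq_k$.

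**Code 4 (joint, average).** Set $m=\min\{K,\lfloor Nb/6\rfloor\}$ and $\rho=1$. The server keeps a scale $v_t$, with $v_1=12$, and puts

$$\tau_k=\min\big\{1,\sqrt{v_t/(m\omega_{k,t})}\big\}.$$

One uniformly random client rounds $d_k/\tau_k$ to $q_k$ for each $k\in\mathcal M_t$. It sends $q_k$ with the Elias gamma code, in at most $1+2\log_2(2|q_k|+1)$ bits. The server sets $\hat d_{k,t}=\tau_kq_k$ and

$$Y_t:=\sum_{k\in\mathcal M_t}\omega_{k,t}\hat d_{k,t}^2,\qquad v_{t+1}=\frac{v_t+Y_t}2.\tag{2}$$

**Comparison with online learning.** Playing a random midpoint and centering the losses at a sampled expert are ideas of [5]. With $m\ge3$ exact losses per round, that work bounds the regret between $\Omega(K/m)$ and $O((K/m)\ln K)$. For linear losses and $b$ bits of feedback, Shamir [6] proved the lower bound $\Omega(\min\{T,\sqrt{KT/b}\})$ by hiding one biased coordinate, a device also used below. For stochastic bandits, a few bits per reward suffice on average [7]. These results do not address whether bounded regret survives quantization.

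**Comparison with quantized estimation.** The closest lower bound is that of Lau and Scarlett [8]. They showed that one-bit estimation of a scalar mean under a variance bound loses a logarithmic factor, and the geometric distribution of scales in the Appendix follows their construction. Here the losses are bounded, and curvature takes the place of the variance constraint. Lemma 6 treats $K$ coordinates and any number of bits, building on the single-scale approach of [9].

Several ingredients of the codes are also known: rounding relative to a norm with Elias coding [10], geometric grids for the norm [11], modulo quantization [12], and step sizes adapted to past outputs [13].

### C. Regret Analysis

The analysis uses the following conditions.

**(a1)** For some $\beta\in(0,1]$ and every $y$, the function $\exp(-\beta\mathcal L(\cdot,y))$ is concave.

**(a2)** The loss takes values in $[0,1]$.

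**(a3)** The downlink budget satisfies $B\ge2\max_kc_k$.

The squared loss on $[0,1]$ satisfies (a1) and (a2) with $\beta=1/2$. Condition (a3) is stronger than the one in [2], but it holds in the experiments there. Some such condition is needed, since one model per round forces regret $\Omega(\sqrt{KT})$ [5].

**Theorem 1.** *Under (a1)–(a3), in each case of (1), EFL-QL with the corresponding code and the learning rate in (7) respects both budgets and satisfies*

$$\mathcal R_T=O\Big(\frac1\beta\Big(\ln K+\frac CB+\frac K{N\kappa}\Big)\Big).$$

*With Code 4, the algorithm does not use $T$, and the first $t$ rounds always take at most $Nbt$ bits.*

**Theorem 2.** *Assume (a3) and $T\ge K^2$. Let $\mathcal L$ be the squared loss on $[0,1]$, and let $f_k(x)=x_k$ for $x\in[0,1]^K$. In each case of (1), every algorithm that respects both budgets has a data sequence on which*

$$\mathcal R_T=\Omega\Big(\ln K+\frac CB+\frac K{N\kappa}\Big).$$

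*Proof.* Both theorems are proved in the Appendix. ∎

Thus a report of $b$ bits is worth about $\kappa$ exact losses.

The factors of $\ln T$ are specific to the fast rate. If (a1) is weakened to convexity, Code 1 with $J=0$ gives

$$\mathcal R_T=O\Big(\sqrt{T\big(\ln K+C/B+K/(Nb)\big)}\Big).\tag{3}$$

For $N=1$, the last term matches the lower bound of [6], even though the reports are separate and capped.

## IV. Examples

The following are consequences of the theorems for the squared loss. No numerical experiments are reported.

**Two models and one client.** The three cases already differ in the smallest instance.

| Reports | Minimax regret | Bits needed and sufficient for bounded regret |
|---|---|---|
| Separate | $\Theta(1+\ln T/b)$ | $\Theta(\ln T)$ |
| Joint, capped | $\Theta(1+\ln T/2^b)$ | $\log_2\ln T+O(1)$ |
| Joint, average | $\Theta(1)$ | $O(1)$ |

**Dividing a shared uplink.** Suppose, as in [2], that the total bandwidth $Nb$ is fixed. With separate reports only this product matters. The rate $\ln K+C/B$ of an unlimited uplink is reached exactly when

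$$Nb=\Omega\Big(\frac{K\ln T}{\ln K+C/B}\Big).$$

With joint capped reports the division matters. Reports of constant length lose a factor of order $\ln T$ in the uplink term. Reports with $b\ge2\log_2\ln T$ have $\kappa=\Theta(b)$ and lose only a constant factor.

## V. Conclusion

This paper characterized the minimax regret of ensemble federated learning when both links are limited. Encoding losses jointly reduces the bits needed for bounded regret exponentially, and an average budget reduces them to a constant.

The results concern expected regret, data fixed in advance, and clients that keep no state. The constants have not been optimized. EFL-FG also reports the loss of the ensemble itself. That extra word is covered by the lower bounds for joint reports, but the stronger bound for separate reports is proved only for the losses of individual models.

## Appendix

### A. Proof of Theorem 1

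Three lemmas treat the sampling, the codes and the update in turn. The notation $Y_t$ from (2) is used for all four codes. Define also

$$X_t:=\sum_{k\in\mathcal M_t}\omega_{k,t}\frac1N\sum_id_{k,i,t}^2,\qquad V_t:=\sum_{k,l}p_{k,t}p_{l,t}\frac1N\sum_i(\ell_{k,i,t}-\ell_{l,i,t})^2.$$

**Lemma 3.** *Given the past and $I_t$, model $k$ lies in $\mathcal M_t$ with probability $z_{k,t}/4$. Hence $\mathbb E_tX_t=V_t/4$. In every round the downlink budget holds, $|\mathcal M_t|\le m$, and $\sum_{k\in\mathcal M_t}\omega_{k,t}\le3$.*

*Proof.* An interval of length $z\le1$ contains at most one of the points $U,U+1,\dots$, and it contains one with probability $z$. The two fair coins give the factor $1/4$.

Let $a(u)$ equal $a_k$ on the interval of model $k$, and zero beyond the last interval. This function is nonincreasing, and $a(U)\le1$ by (a3). Moreover,

$$\sum_{n\ge1}a(U+n)\le\int_0^\infty a(u)\,du=\sum_ka_kz_{k,t}\le1.$$

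Thus $\sum_{k\in\mathcal M_t}a_k\le1$. It follows that $\mathcal M_t$ has at most $m$ elements and costs at most $B/2$. Each of $I_t$ and $I_t'$ also costs at most $B/2$, so the budget holds on both heads and tails. The last claim follows from $\omega_{k,t}\le p_{k,t}+2a_k$. ∎

**Lemma 4.** *Each code respects its uplink budget. Given the past, $I_t$ and $\mathcal M_t$, the mean of $\hat d_{k,t}$ is $\frac1N\sum_id_{k,i,t}$. For an absolute constant $\gamma_1\ge1$,*

$$|\hat d_{k,t}|\le\gamma_1\rho,\qquad \mathbb E\sum_tY_t\le\gamma_1\rho\Big(1+\mathbb E\sum_tX_t\Big).\tag{4}$$

*Proof.* **Codes 1 and 2.** The budgets hold by construction. We first show that, for an absolute constant $\gamma$,

$$\sum_j\mathbb EZ_j=d,\qquad|Z_j|\le\gamma\,e_j(d).\tag{5}$$

For Code 2 this is immediate.

For Code 1, the function $h$ is odd and vanishes on $[-1,1]$. On each period $[5n,5n+5]$ it is nonnegative on the first half and antisymmetric about the midpoint. Since $u^{-2}$ decreases, $\gamma_0>0$. The integer $\lfloor\xi\ell+U\rfloor-\lfloor\xi\ell'+U\rfloor$ is a rounding of $\xi d$, and $h$ is linear between integers. Therefore

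$$\sum_j\mathbb EZ_j=\frac1{\gamma_0}\int_1^\infty\frac{h(\xi d)}{\xi^2}\,d\xi=\frac d{\gamma_0}\int_{|d|}^\infty\frac{h(u)}{u^2}\,du=d.$$

If $e_j(d)=0$, then $|\xi d|<1$ on $\Xi_j$. The rounded value then lies in $\{-1,0,1\}$, so $Z_j=0$. Together with $\lambda_j\le2^{-j}$, this proves (5).

Each level is chosen with probability $1/\rho$ and is handled by a uniformly random client. Hence (5) gives the stated mean and $|\hat d_{k,t}|\le2\gamma\rho$.

A sum of distinct powers of two is at most twice its largest term, so its square is at most four times the sum of the squares. This applies to the bounds $e_j$ even when they come from different clients. Also, $\sum_je_j(d)^2\le6d^2+1/T$. Under the same conditioning,

$$\mathbb E\,\hat d_{k,t}^2\le\frac{4\gamma^2\rho}N\sum_i\sum_je_j(d_{k,i,t})^2\le4\gamma^2\rho\Big(\frac6N\sum_id_{k,i,t}^2+\frac1T\Big).$$

Multiplying by $\omega_{k,t}$, summing, and using Lemma 3 gives (4).

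**Code 3.** The estimates are unbiased, and $|\hat d_{k,t}|\le2$ because $\tau_k\le1$. For either value of the minimum defining $\tau_k$,

$$|q_k|\le1+2^{j(r)}|d_k|\sqrt{s\,\omega_{k,t}/W}.$$

The Cauchy–Schwarz inequality and $r\le2^{-j(r)}$ give $\|q\|_1\le2s$. The number of such integer vectors is at most $2^{2s}\sum_{q\in\mathbb Z^s}2^{-\|q\|_1}=12^s$. Hence there are at most $(J+1)12^s\le2^b$ reports.

Rounding has variance at most $1/4$, and $4^{-j(r)}\le4r^2+1/T$. Given the client,

$$\mathbb E\sum_{k\in\Gamma}\omega_{k,t}\hat d_{k,t}^2\le Wr^2+\tfrac14W4^{-j(r)}\le2Wr^2+W/T.$$

Averaging over the client and summing over groups and rounds gives (4).

**Code 4.** Again the estimates are unbiased and $|\hat d_{k,t}|\le2$. Thus $Y_t\le12$ and $0<v_t\le v_1$. The rounding variance gives $\mathbb E_tY_t\le\mathbb E_tX_t+v_t/4$. By (2), $v_t=Y_t+2(v_t-v_{t+1})$, so $\sum_tv_t\le24+\sum_tY_t$. Hence

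$$\tfrac34\,\mathbb E\sum_tY_t\le6+\mathbb E\sum_tX_t,$$

which gives (4).

For the length, use $(2|q_k|+1)^2\le5(1+q_k^2)$ and $q_k^2\le1+m\omega_{k,t}\hat d_{k,t}^2/v_t$. Pad the list of estimates with zeros to length $m$. By concavity of the logarithm, round $t$ takes at most

$$m\log_2\big(10\,(2+Y_t/v_t)\big)\le m\log_2(40\,v_{t+1}/v_t)$$

bits. This telescopes, so the first $t$ rounds take at most $mt\log_240\le6mt\le Nbt$ bits. ∎

**Lemma 5.** *Let $\Lambda:=2\ln K+3A$. If $\eta\le1/(16\gamma_1\rho)$, then for every $k$,*

$$\mathbb E\sum_t\Big(\sum_lp_{l,t}\ell_{l,t}-\ell_{k,t}\Big)\le\frac\Lambda\eta+32\eta\,\mathbb E\sum_tY_t.\tag{6}$$

*Proof.* Direct differentiation gives

$$\psi_l''(u)=\frac1u\Big(1+\frac{2a_l}{u+\pi_l}\Big),\qquad\text{so}\qquad\psi_l''(p_{l,t})\ge\frac1{p_{l,t}z_{l,t}}.$$

Since $\psi_l'(0+)=-\infty$, all iterates are positive. Let $\delta_k$ be the $k$-th unit vector. The optimality condition for $p_{t+1}$ yields

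$$\eta\langle\hat g_t,p_t-\delta_k\rangle\le D_\psi(\delta_k,p_t)-D_\psi(\delta_k,p_{t+1})+\eta\langle\hat g_t,p_t-p_{t+1}\rangle-D_\psi(p_{t+1},p_t).$$

Fix a coordinate $l$ and drop the indices. On $(0,2p]$ we have $\psi''\ge\psi''(p)/4$. By (4), $\eta|\hat g|\le1/(4z)\le p\,\psi''(p)/4$. Thus $u\mapsto\eta\hat g(p-u)-D_\psi(u,p)$ is nonincreasing for $u\ge2p$. For $u\le2p$ it is at most

$$\eta\hat g(p-u)-\frac{\psi''(p)}8(u-p)^2\le\frac{2\eta^2\hat g^2}{\psi''(p)}\le2\eta^2pz\hat g^2.$$

These bounds sum over the coordinates to $32\eta^2Y_t$.

Next,

$$D_\psi(\delta_k,\pi)=(1+2A)\ln\frac1{\pi_k}-2A\Big((1+\pi_k)\ln\frac{1+\pi_k}{\pi_k}-2\ln2\Big)\le\ln\frac1{\pi_k}+3A.$$

This is at most $\Lambda$, because $\pi_k\ge1/(mA)\ge K^{-2}$.

Finally, Lemmas 3 and 4 give $\mathbb E_t\hat g_{k,t}=\ell_{k,t}-\sum_lp_{l,t}\ell_{l,t}$ for every $k$. Summing over the rounds and taking expectations proves (6). ∎

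The lemmas can now be combined. If two predictions have losses $\ell$ and $\ell'$, then by (a1) their midpoint has loss at most

$$\frac{\ell+\ell'}2-\frac1\beta\ln\cosh\frac{\beta(\ell-\ell')}2\le\frac{\ell+\ell'}2-\frac\beta9(\ell-\ell')^2.$$

Here we used $\ln\cosh u\ge4u^2/9$ for $|u|\le1/2$. So the conditional expected loss in round $t$ is at most $\sum_lp_{l,t}\ell_{l,t}-\beta V_t/18$. By Lemmas 3–5,

$$\mathcal R_T\le\frac\Lambda\eta+32\eta\gamma_1\rho+\Big(8\eta\gamma_1\rho-\frac\beta{18}\Big)\mathbb E\sum_tV_t.$$

The choice

$$\eta=\frac{\beta}{144\gamma_1\rho}\tag{7}$$

cancels the last term and gives $\mathcal R_T=O(\rho\Lambda/\beta)$.

It remains to bound $\rho\Lambda$, using $A\le\min\{K,\,2C/B+K/m\}$.

For Codes 1 and 2 there are two cases. If $G\le Ns$, then $\rho=1$ and $K/m\le1+2KG/(Ns)$. Otherwise $\rho=G/(Ns)$ and $\Lambda\le5K$. In both cases,

$$\rho\Lambda=O\Big(\ln K+\frac CB+\frac{KG}{Ns}\Big).$$

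Code 1 has $G/s=O(\ln T/b)$, and Code 2 has $G/s\le16(J+1)/2^b$. Each is $O(1/\kappa)$ for its value of $\kappa$.

Codes 3 and 4 have $\rho=1$ and $K/m=O(1+K/(N\kappa))$. This proves Theorem 1. ∎

To obtain (3), run Code 1 with $J=0$. Then $G=\rho=1$, the estimates remain unbiased and bounded, and $Y_t=O(1)$. Convexity and Lemma 5 give $\mathcal R_T=O(\Lambda/\eta+\eta T)$ for $\eta\le1/(16\gamma_1)$. Optimizing $\eta$ and using $\mathcal R_T\le T$ gives (3).

### B. Proof of Theorem 2

All terms except $\ln K$ come from one family of distributions. Fix $\varepsilon\in(0,1/8]$ and an integer $J\ge1$, now chosen afresh. For $j\in[J]$, put

$$\Delta_j=\varepsilon2^{-j},\qquad\mu_j=\frac{4^j}{\sum_{n=1}^J4^n},\qquad\theta=\mu_j\Delta_j^2.$$

The number $\theta$ does not depend on $j$.

Under $P_0$, a sample is generated as follows. Draw a level $j\sim\mu$, and then a sign matrix $\sigma\in\{\pm1\}^{K\times J}$ with independent columns. Each column $n<j$ consists of one fair sign repeated $K$ times. Each column $n\ge j$ has independent fair entries. Set

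$$y=0,\qquad f_k(x)=\frac34-\sum_{n=1}^J\Delta_n\sigma_{k,n}.$$

Thus the models agree on their first $j-1$ digits. The law $P_k$ differs only in that $\sigma_{k,j}$ has mean $8\Delta_j$. Its density with respect to $P_0$ is $1+8\Delta_j\sigma_{k,j}\in[\frac12,\frac32]$.

For a function $O$ of $(j,\sigma)$, write $\mathrm{KL}_k(O)$ for the divergence $\mathrm{KL}(P_0^O\,\|\,P_k^O)$ between its two laws. Since $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$,

$$\mathrm{KL}_k(O)\le64\,\mathbb E_0\Big[\big(\mathbb E_0[\Delta_j\sigma_{k,j}\mid O]\big)^2\Big].\tag{8}$$

We also use the standard level-one inequality. If $\zeta$ is uniform on $\{\pm1\}^K$ and $W(\zeta)\in[0,1]$ has mean $\alpha$, then

$$\sum_k\big(\mathbb E[\zeta_kW(\zeta)]\big)^2\le2\alpha^2\ln(1/\alpha).\tag{9}$$

Indeed, the law with density $W/\alpha$ has divergence at most $\ln(1/\alpha)$ from the uniform law. This divergence is at least the sum of the divergences of the marginals, and Pinsker's inequality then gives (9).

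**Lemma 6.** *Let $O$ be the report of a fixed encoder on one sample, and let $\bar b$ be its expected length under $P_0$. Put $\gamma_2=3\cdot10^4$.*

1. *If $O$ is joint and $J=1$, then $\sum_k\mathrm{KL}_k(O)\le\gamma_2\theta\bar b$.*
2. *If $O$ is separate, the same bound holds for every $J$.*
3. *If $O$ is joint and takes at most $Q$ values, then $\sum_k\mathrm{KL}_k(O)\le\gamma_2\theta J\ln(1+Q/J)$.*

*Proof.* **Part 1.** Apply (9) to the indicator of each value of $O$. Then (8) gives $\sum_k\mathrm{KL}_k(O)\le128\,\theta H(O)$, where $H$ is entropy in nats under $P_0$. For a prefix-free code, $H(O)\le\bar b$.

**Part 2.** The word $O_k$ is a function of row $k$ of $\sigma$, and it is empty if model $k$ is not sent. Reveal the level $j$ and the common first $j-1$ digits. This can only increase the divergence, and the revealed variables have the same law under $P_0$ and $P_k$. Given them, the rows are independent and only row $k$ changes its law. The conditional form of (8) and Pinsker's inequality give

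$$\mathrm{KL}_k(O)\le128\sum_j\mu_j\Delta_j^2\;I(\sigma_{k,j};O_k\mid\sigma_{k,1},\dots,\sigma_{k,j-1}).$$

Under $P_0$, row $k$ is uniform on $\{\pm1\}^J$ whatever the level. All these mutual informations therefore refer to one law, and by the chain rule they sum to $H(O_k)$. Hence $\mathrm{KL}_k(O)\le128\,\theta H(O_k)$. Now sum over $k$.

**Part 3.** Fix a value $o$ of positive probability. Let $W_j(\zeta)$ be the probability of $O=o$ given that the level is $j$ and column $j$ equals $\zeta$. Let $\alpha_j$ be the mean of $W_j$. Note that $\mu_j\Delta_j=\sqrt{\theta\mu_j}$. By (8), the triangle inequality in $\mathbb R^K$, and (9),

$$\sum_k\mathrm{KL}_k(O)\le128\,\theta\sum_o\Phi_o,\qquad \Phi_o:=\frac{\big(\sum_j\sqrt{\mu_j}\,\alpha_j\sqrt{\ln(1/\alpha_j)}\big)^2}{\sum_j\mu_j\alpha_j}.$$

Terms with $\alpha_j=0$ are omitted.

The next step shows that a single value $o$ is informative about only a bounded number of levels. Put $\alpha_o^*=\max_j\alpha_j$, $r_j=\alpha_j/\alpha_o^*$ and $\bar\mu=\sum_j\mu_jr_j$. Then

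$$\ln\frac1{\alpha_j}\le\ln\frac e{\alpha_o^*}\cdot\ln\frac e{r_j}\le2r_j^{-1/2}\ln\frac e{\alpha^*_o},\qquad r_j\le\min\Big\{1,\frac{\bar\mu}{\mu_j}\Big\}.$$

With $\varphi(u):=u\ln(e/u)$, it follows that

$$\Phi_o\le2\varphi(\alpha_o^*)\Big(\sum_j\sqrt{\frac{\mu_j}{\bar\mu}}\;r_j^{3/4}\Big)^2\le2\varphi(\alpha_o^*)\Big(\sum_j\min\Big\{\Big(\frac{\mu_j}{\bar\mu}\Big)^{1/2},\Big(\frac{\mu_j}{\bar\mu}\Big)^{-1/4}\Big\}\Big)^2.$$

The $\mu_j$ grow by a factor of $4$, so the last sum is at most $2+(1-2^{-1/2})^{-1}<6$. Hence $\Phi_o\le72\,\varphi(\alpha_o^*)$.

For each $j$, the numbers $\alpha_j$ sum to one over $o$. Thus $\sum_o\alpha_o^*\le\min\{J,Q\}$. Since $\varphi$ is increasing and concave on $[0,1]$,

$$\sum_o\varphi(\alpha_o^*)\le Q\,\varphi(\min\{1,J/Q\})\le3J\ln(1+Q/J).$$

Finally, $128\cdot72\cdot3\le\gamma_2$. ∎

Now draw the samples from $P_k$, independently across rounds. Within a round, the clients' samples may be independent or identical. For $k=0,\dots,K$, let $\mathbf P_k$ be the resulting law of the server's seed and all reports.

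**Lemma 7.** *Let $4^J\le2\sqrt T$ and $0<F\le K$. Let $\nu$ be a probability vector on $[K]$ with $\max_k\nu_k\le1/2$. Suppose that for every $\varepsilon\in(0,1/8]$,*

$$\sum_k\nu_k\,\mathrm{KL}(\mathbf P_0\|\mathbf P_k)\le\gamma_2\theta T/F.$$

*Then some data sequence has $\mathcal R_T\ge JF/(12\gamma_2)$.*

*Proof.* Choose $\theta=F/(8\gamma_2T)$. This is admissible, because $K\le\sqrt T$ implies

$$\varepsilon^2\le\tfrac43\,4^J\theta\le\frac1{3\gamma_2}<\frac1{64}.$$

The weighted divergence is then at most $1/8$. The weights $w_t$ are a function of the seed and the reports. By Pinsker's and Jensen's inequalities,

$$\sum_k\nu_k\mathbb E_kw_{k,t}\le\sum_k\nu_k\mathbb E_0w_{k,t}+\frac14\le\frac34.\tag{10}$$

Under $P_k$, condition on the past, on the level $j$ of a new sample, and on its common part $u=\frac34-\sum_{n<j}\Delta_n\sigma_{1,n}$. Note that $u\ge\frac12$. Expanding the square shows that the ensemble has expected loss at least $u^2-16u\Delta_j^2w_{k,t}$. Model $k$ has expected loss

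$$u^2-16u\Delta_j^2+\sum_{n\ge j}\Delta_n^2\le u^2-16u\Delta_j^2+\tfrac43\Delta_j^2.$$

The difference is at least $\Delta_j^2\big(8(1-w_{k,t})-\frac43\big)$.

Average over $j\sim\mu$ and $k\sim\nu$, and use (10). Each round contributes at least $\frac23J\theta$ to the expected regret. Some realization of the data therefore has regret at least $\frac23J\theta T=JF/(12\gamma_2)$. ∎

It suffices to prove the three terms of Theorem 2 one at a time.

**The uplink term.** Give the clients independent samples and take $\nu$ uniform. Given the seed and the past, the encoders are fixed and the $N$ reports are independent. By the chain rule, $\mathrm{KL}(\mathbf P_0\|\mathbf P_k)$ is the $\mathbf P_0$-expectation of the sum of $\mathrm{KL}_k(O)$ over all $NT$ reports. Their expected total length under $\mathbf P_0$ is at most $NbT$.

Let $J^*=\max\{1,\lfloor\frac14\log_2T\rfloor\}$. Then $J^*=\Theta(\ln T)$, and $4^{J^*}\le2\sqrt T$ because $T\ge4$. Lemma 6 verifies the hypothesis of Lemma 7 with the following choices.

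- Joint, average: $J=1$ and $F=K/(Nb)$.
- Separate: $J=J^*$ and $F=K/(Nb)$.
- Joint, capped: $J=J^*$ and $F=K/\big(NJ\ln(1+2^b/J)\big)$. Here $F\le K$, since $J\ln(1+2^b/J)\ge\ln(1+2^b)\ge1$.

In each case $JF=\Omega(K/(N\kappa))$.

**The downlink term.** If $C<B$, this term is dominated by $\ln K$. Otherwise take $J=1$ and $\nu_k=c_k/C$, which is at most $1/2$ by (a3). Give all clients the same sample. The reports of round $t$ depend on it only through $(\sigma_{k,1})_{k\in S_t}$. By (8), this round contributes at most $64\,\theta\,\mathbf P_0(k\in S_t)$ to $\mathrm{KL}(\mathbf P_0\|\mathbf P_k)$. The downlink budget then gives

$$\sum_k\nu_k\,\mathrm{KL}(\mathbf P_0\|\mathbf P_k)\le64\,\theta TB/C.$$

Lemma 7 applies with $F=C/B\le K/2$.

**The term $\ln K$.** This is the classical construction. Let $n=\lfloor\log_2K\rfloor$, and give all clients the same sample. Let the models' predictions in the first $n$ rounds include every string in $\{0,1\}^n$, and let the labels be independent fair bits. The server's expected loss is at least $1/4$ in each of these rounds, while some model has loss zero. In later rounds, set all predictions and labels to zero. The expected regret is at least $n/4$.

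The largest of the three lower bounds is at least one third of their sum, which proves Theorem 2. ∎
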